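# A Short Proof of Nested Forward Invariance for Well-Posed Embedding Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harapanahalli, Jafarpour, and Coogan showed that, for a monotone inclusion function, one sign condition on the embedding system of a neural network controlled system yields nested robustly forward invariant boxes that converge to an attracting box. We give a short, self-contained proof, assuming only that the closed-loop and embedding vector fields are continuous and have unique trajectories. The proof (i) truncates the embedding system so that faces can only move inward; (ii) truncates the closed-loop system to the moving box; and (iii) shows, with one scalar lemma, that neither truncation is ever active. The only theorem it imports is Peano's existence theorem.

## I. Introduction

A robustly forward invariant set certifies that a feedback system stays safe for all time and under every admissible disturbance. When the controller is a neural network, interval analysis offers an inexpensive way to find such sets. One bounds the vector field on each face of a box and moves each face at the speed given by its bound. The resulting differential equation is the *embedding system*. The main result of [1], its Theorem 1, states that if the bounds are monotone and no face moves outward initially, then the boxes are nested and invariant, and they converge to an attracting box.

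*Literature review:* The proof in [1] combines four results:

1. a criterion for a flow to preserve order [2];
2. the monotonicity in time of a trajectory of a cooperative system whose initial velocity is nonnegative [3, Ch. 3, Prop. 2.1];
3. Nagumo's theorem [4];
4. a reachability bound obtained from a comparison lemma [5, Prop. 5].

The closest earlier result is that of Abate and Coogan [6, Thm. 1], for locally Lipschitz decomposition functions. They avoid Nagumo's theorem by deducing invariance from nestedness and a reachability bound, but they still rely on the first two results. Later work extends the invariance test to polytopes [7] and the reachability bound to parametric families of sets [8].

*Contributions:* We reprove the theorem without any of these four results, and without Gronwall estimates or limits of perturbed systems. We assume continuity and uniqueness of trajectories, which [1] leaves implicit. These are weaker than the local Lipschitz continuity required in [2] and [6]. Section VI shows that the statement fails if either is dropped for the embedding system.

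The key step is Proposition 2. Suppose that faces are forbidden to move outward. A face that is stopped by this rule only shrinks as the other faces advance, so the bound on it can only improve. Hence the bound never acquires the wrong sign, and the rule is never used. The same argument gives existence of the trajectory for all time and keeps it in the region where the bounds are valid.

To our knowledge this proof of Proposition 2 is new, although its conclusion is classical for smooth cooperative systems [3]. Positive-part vector fields like the one it uses are familiar as models of irreversible evolution [9]. The other ingredients are known. Proposition 1 is a form of Müller's theorem [10], proved by the standard truncation from the theory of differential inequalities [11]. Lemma 1 is folklore, and the final assembly follows [6].

*Notation:* Inequalities, maxima, and minima of vectors are componentwise. Let $\mathcal T$ be the set of pairs $z=(\underline x,\overline x)\in\mathbb R^{2n}$ with $\underline x\le\overline x$, and let $[z]=\{x:\underline x\le x\le\overline x\}$ be the corresponding box. We write $(\underline a,\overline a)\ge_{\mathrm{SE}}0$ if $\underline a\ge0\ge\overline a$. The vector $x_{i:y}$ is $x$ with its $i$th entry replaced by $y_i$. The clamp onto $[z]$ is
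$$\pi_z(y)=\min(\max(y,\underline x),\overline x).$$
It is continuous in $(z,y)$, nondecreasing in $y$, and equal to $y$ when $y\in[z]$.

## II. Problem Statement

A plant $f$ in feedback with a neural network $N$ gives the closed-loop system
$$\dot x=f^{\mathsf c}(x,w):=f(x,N(x),w),\qquad w\in\mathcal W=[\underline w,\overline w].\tag{1}$$
Disturbances are piecewise continuous maps $\mathbf w:[0,\infty)\to\mathcal W$, and $\phi(t,x_0,\mathbf w)$ denotes the trajectory from $x_0$. The structure of $N$ plays no role below.

A set $\mathcal X$ is *$\mathcal W$-robustly forward invariant* if every trajectory starting in $\mathcal X$ stays in $\mathcal X$, under every disturbance. Such a set is *$\mathcal W$-attracting with region of attraction $\mathcal Y$* if, in addition, every trajectory starting in $\mathcal Y$ eventually stays in any given open neighborhood of $\mathcal X$. The goal is to obtain sets of both kinds from a single trajectory of an auxiliary system.

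## III. Inclusion Functions and the Embedding System

Since $\mathcal W$ is fixed, we omit it from the arguments. A map $\mathsf F=(\underline{\mathsf F},\overline{\mathsf F}):\mathcal T\to\mathcal T$ is an *$\mathcal S$-localized inclusion function* for $f^{\mathsf c}$ if
$$\underline{\mathsf F}(z)\le f^{\mathsf c}(x,w)\le\overline{\mathsf F}(z)\qquad\text{whenever }x\in[z]\subseteq\mathcal S,\ w\in\mathcal W.$$
It is *monotone* if $[z']\subseteq[z]\subseteq\mathcal S$ implies $[\mathsf F(z')]\subseteq[\mathsf F(z)]$. Evaluating $\mathsf F$ on the faces of a box gives the *embedding system* $\dot z=\mathsf E(z)$:
$$\dot{\underline x}_i=\underline{\mathsf E}_i(z):=\underline{\mathsf F}_i(\underline x,\overline x_{i:\underline x}),\qquad \dot{\overline x}_i=\overline{\mathsf E}_i(z):=\overline{\mathsf F}_i(\underline x_{i:\overline x},\overline x).\tag{2}$$

Throughout, fix such an $\mathsf F$ and a pair $z_0=(\underline x_0,\overline x_0)\in\mathcal T$ with $[z_0]\subseteq\mathcal S$. Let $\mathcal K=\{z\in\mathcal T:[z]\subseteq[z_0]\}$, which is compact. The following facts hold on $\mathcal K$.

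- **(F1)** Let $x\in[z]$ and $w\in\mathcal W$. If $x_i=\underline x_i$, then $f_i^{\mathsf c}(x,w)\ge\underline{\mathsf E}_i(z)$. If $x_i=\overline x_i$, then $f_i^{\mathsf c}(x,w)\le\overline{\mathsf E}_i(z)$.
- **(F2)** If $\underline x_i=\overline x_i$, then $\underline{\mathsf E}_i(z)\le\overline{\mathsf E}_i(z)$.
- **(F3)** Let $\mathsf F$ be monotone and $[z']\subseteq[z]$. If $\underline x_i'=\underline x_i$, then $\underline{\mathsf E}_i(z')\ge\underline{\mathsf E}_i(z)$. If $\overline x_i'=\overline x_i$, then $\overline{\mathsf E}_i(z')\le\overline{\mathsf E}_i(z)$.

Here (F1) is the inclusion property on a face, and (F2) follows from (F1). In (F3), the face of $[z']$ in question lies in the corresponding face of $[z]$, so monotonicity applies.

**Assumption 1** (Well-posedness).

(a) $f^{\mathsf c}$ is continuous, and (1) has at most one solution for each initial state and disturbance.

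(b) $\mathsf E$ is continuous on $\mathcal K$.

(c) System (2) has at most one solution from $z_0$.

All three hold if $f^{\mathsf c}$ and $\mathsf F$ are locally Lipschitz.

## IV. A Truncation Approach to Set Invariance

We use Peano's theorem [12, Ch. II, Thm. 2.1] in the following form: *if $g:[a,b]\times\mathbb R^d\to\mathbb R^d$ is bounded and continuous, then $\dot y=g(t,y)$ has a solution on $[a,b]$ for every initial value $y(a)$.* Joining such solutions gives one on $[0,\infty)$, also when $g$ has jumps at a discrete set of times.

**Lemma 1** (Last zero). *Let $u:[0,\infty)\to\mathbb R$ be continuous with $u(0)\ge0$. If $u$ is nondecreasing on every open interval on which it is negative, then $u\ge0$.*

*Proof.* Suppose $u(t)<0$, and let $s$ be the last zero of $u$ before $t$. Then $u$ is negative, hence nondecreasing, on $(s,t)$. By continuity, $u(t)\ge u(s)=0$, a contradiction. ∎

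**Proposition 1** (Moving boxes trap trajectories). *Let Assumption 1(a) hold, and let $z:[0,\infty)\to\mathcal K$ solve (2). Then $\phi(t,x_0,\mathbf w)\in[z(t)]$ for every $x_0\in[z(0)]$, every disturbance $\mathbf w$, and every $t\ge0$.*

*Proof.* Since $f^{\mathsf c}$ is bounded on $[z_0]\times\mathcal W$, Peano's theorem gives a solution on $[0,\infty)$ of
$$\dot y=f^{\mathsf c}\big(\pi_{z(t)}(y),\mathbf w(t)\big),\qquad y(0)=x_0.$$
While $y_i<\underline x_i$, the clamped point has $i$th entry $\underline x_i$. So (F1) gives $\dot y_i\ge\dot{\underline x}_i$ away from the jumps of $\mathbf w$, and Lemma 1 yields $y_i-\underline x_i\ge0$. In the same way, $\overline x_i-y_i\ge0$. Thus the clamp is never active, $y$ solves (1), and $y(t)=\phi(t,x_0,\mathbf w)$ by uniqueness. ∎

The next proposition is the only place where monotonicity enters.

**Proposition 2** (A shrinking trajectory). *Let $\mathsf F$ be monotone, let Assumption 1(b) hold, and suppose $\mathsf E(z_0)\ge_{\mathrm{SE}}0$. Then (2) has a solution $z:[0,\infty)\to\mathcal K$ from $z_0$ with $\underline x$ nondecreasing and $\overline x$ nonincreasing.*

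*Proof.* (Truncation). We stop any face that would move outward or cross the opposite face. On $\mathcal K$, define $\mathsf V=(\underline{\mathsf V},\overline{\mathsf V})$ by
$$\underline{\mathsf V}=\max\big(0,\min(\underline{\mathsf E},\,\underline{\mathsf E}-\overline{\mathsf E})\big),\qquad \overline{\mathsf V}=\min\big(0,\max(\overline{\mathsf E},\,\overline{\mathsf E}-\underline{\mathsf E})\big).$$
The map $\rho(a,b)=\big(\pi_{z_0}(a),\pi_{z_0}(\max(a,b))\big)$ sends $\mathbb R^{2n}$ continuously into $\mathcal K$ and fixes $\mathcal K$ pointwise. So $\mathsf V\circ\rho$ is bounded and continuous, and Peano's theorem gives a solution $z=(\underline x,\overline x)$ on $[0,\infty)$ of
$$\dot z=\mathsf V(\rho(z)),\qquad z(0)=z_0.$$
Since $\underline{\mathsf V}\ge0\ge\overline{\mathsf V}$, the curve $\underline x$ is nondecreasing and $\overline x$ is nonincreasing.

(Faces do not cross). While $\overline x_i-\underline x_i<0$, the box $[\rho(z)]$ has zero width in coordinate $i$. By (F2), $\underline{\mathsf V}_i=\overline{\mathsf V}_i=0$ at $\rho(z)$, so $\overline x_i-\underline x_i$ is constant. Lemma 1 gives $\underline x\le\overline x$. Hence $z(t)\in\mathcal K$, and $\dot z=\mathsf V(z)$.

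(The sign persists). While $\underline{\mathsf E}_i(z(t))<0$, we have $\underline{\mathsf V}_i=0$, so $\underline x_i$ is constant. The boxes are nested, so (F3) shows that $\underline{\mathsf E}_i(z(t))$ is nondecreasing there. Lemma 1 gives $\underline{\mathsf E}_i(z(t))\ge0$ for all $t$. The same argument applies to $-\overline{\mathsf E}_i(z(t))$.

Finally, $\mathsf V=\mathsf E$ wherever $\underline{\mathsf E}\ge0\ge\overline{\mathsf E}$, so $z$ solves (2). ∎

**Theorem 1** (A nested family of invariant sets [1, Thm. 1]). *Let $\mathsf F$ be an $\mathcal S$-localized monotone inclusion function for $f^{\mathsf c}$, let $[z_0]\subseteq\mathcal S$, and let Assumption 1 hold. If*
$$\mathsf E(z_0)\ge_{\mathrm{SE}}0,$$
*then the trajectory $z(t)$ of (2) from $z_0$ exists for all $t\ge0$, and:*

*i) every $[z(t)]$ is $\mathcal W$-robustly forward invariant for (1), and $[z(\tau)]\subseteq[z(t)]$ whenever $t\le\tau$;*

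*ii) $z(t)$ converges to an equilibrium $z^\star\in\mathcal T$ of (2), and $[z^\star]$ is $\mathcal W$-attracting for (1) with region of attraction $[z_0]$.*

*Proof.* (Part (i)). By uniqueness, $z$ is the solution from Proposition 2, so it is global and its boxes are nested. If $x_0\in[z(t)]$, then Proposition 1 applied to $z(t+\cdot)$ gives
$$\phi(s,x_0,\mathbf w)\in[z(t+s)]\subseteq[z(t)]\qquad\text{for all }s\ge0.\tag{3}$$

(Part (ii)). The coordinates of $z$ are monotone and bounded, so $z(t)\to z^\star\in\mathcal K$. Then $\dot z(t)\to\mathsf E(z^\star)$, and this limit is zero because $z$ is bounded. The box $[z^\star]=\bigcap_{t\ge0}[z(t)]$ is invariant, being an intersection of invariant sets. Since $z(t)\to z^\star$, any open neighborhood of the compact set $[z^\star]$ contains $[z(s)]$ for all large $s$. By (3) with $t=0$, it then contains $\phi(s,x_0,\mathbf w)$ for every $x_0\in[z_0]$ and every $\mathbf w$. ∎

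**Remark 1** (Scope). The proof covers inclusion functions that are not exact on points, boxes of zero width, and sets $\mathcal S$ with empty interior. Without Assumption 1(c), conclusions (i) and (ii) still hold for the trajectory constructed in Proposition 2.

## V. Parallelotope Invariant Sets

As in [1], the theorem can be applied after a linear change of coordinates. Let $T$ be invertible, and suppose the hypotheses of Theorem 1 hold for $g^{\mathsf c}(y,w)=Tf^{\mathsf c}(T^{-1}y,w)$ and an inclusion function for it. The homeomorphism $y\mapsto T^{-1}y$ carries trajectories of $g^{\mathsf c}$ to those of (1). Hence the parallelotopes $T^{-1}[z(t)]$ are nested and $\mathcal W$-robustly forward invariant for (1), and $T^{-1}[z^\star]$ is $\mathcal W$-attracting with region of attraction $T^{-1}[z_0]$.

## VI. Examples

Two examples show that neither condition on the embedding system in Assumption 1 can be omitted from the theorem. In both, $n=1$, $\mathcal S=\mathbb R$, there is no disturbance, and $\mathsf F$ is a monotone inclusion function.

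*Uniqueness.* Let $f^{\mathsf c}=0$ and $\mathsf F=(-h,h)$, where $h(z)=2\max_{x\in[z]}\sqrt{|x|}$. Then $\mathsf E(z)=(-2\sqrt{|\underline x|},\,2\sqrt{|\overline x|})$ is continuous and vanishes at $z_0=(0,0)$. However, $z(t)=(-t^2,t^2)$ is a solution whose boxes grow, so (i) fails for it.

*Continuity.* Let $f^{\mathsf c}(x)=-x$ and $\mathsf F(z)=(-\overline x-c(z),\,-\underline x+c(z))$, where $c(z)=1$ if $0\in[z]$ and $c(z)=0$ otherwise. At $z_0=(-1,1)$ we have $\mathsf E(z_0)=(1,-1)\ge_{\mathrm{SE}}0$, and the unique trajectory is $(-e^{-t},e^{-t})$. Its limit is not an equilibrium, since $\mathsf E(0,0)=(-1,1)$, so (ii) fails.

## VII. Conclusions

For continuous dynamics with unique trajectories, the nested invariance theorem of [1] follows from Peano's theorem and a last-zero argument. No theory of order-preserving flows is needed. Monotonicity of the inclusion function is used only once, to show that the bound on a stationary face cannot worsen while the box shrinks.

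## References

[1] A. Harapanahalli, S. Jafarpour, and S. Coogan, "Forward invariance in neural network controlled systems," arXiv:2309.09043, 2023.

[2] D. Angeli and E. D. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, no. 10, pp. 1684–1698, 2003.

[3] H. L. Smith, *Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems*. American Mathematical Society, 1995.

[4] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, pp. 1747–1767, 1999.

[5] S. Jafarpour, A. Harapanahalli, and S. Coogan, "Efficient interaction-aware interval analysis of neural network feedback loops," arXiv:2307.14938, 2023.

[6] M. Abate and S. Coogan, "Computing robustly forward invariant sets for mixed-monotone systems," arXiv:2003.05912, 2020.

[7] A. Harapanahalli and S. Coogan, "Certified robust invariant polytope training in neural controlled ODEs," arXiv:2408.01273, 2024.

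[8] A. Harapanahalli and S. Coogan, "Parametric reachable sets via controlled dynamical embeddings," arXiv:2504.06955, 2025.

[9] G. Akagi and M. Efendiev, "Allen–Cahn equation with strong irreversibility," arXiv:1801.09450, 2018.

[10] M. Müller, "Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen," *Math. Z.*, vol. 26, pp. 619–645, 1927.

[11] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.

[12] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.
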